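# Tight Learning Times in MDPs with Side Information

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Weighted sampling lets an agent in a Markov decision process reuse each observed transition at similar states. Ornik et al. bounded the number of suboptimal steps of the Bayesian exploration bonus under this rule by a quantity of order $C|A|H^6/\varepsilon^2$. Here $A$ is the action set, $H$ the horizon, $\varepsilon$ the accuracy, and $C$ is determined by a clustering of the states. We reduce the bound to order $D|A|H^3\log(H/\varepsilon)/\varepsilon$, where $D$, the capacity of the weight matrix, never exceeds $C$ and can be exponentially smaller. At a fixed confidence level, the new bound is tight up to a constant for every weight matrix. Unless NP = RP, no polynomial-time agent can lower any of its four exponents. Like the earlier analysis, these results take transitions to follow the agent's predictions. For a fixed process we show that a similar bound holds when the bias of the shared samples is below order $\varepsilon/H^2$, and that above this level the agent may remain suboptimal forever.**

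## I. Introduction

We consider an agent that has to act well in a Markov decision process (MDP) with unknown transition probabilities, and that has been told which states behave alike. A planetary rover is the standard example. Orbital images do not reveal how often its wheels will slip, but they do reveal which patches of ground are similar. We ask how much such information shortens learning.

Our criterion is near-optimality in the Bayesian sense, introduced by Kolter and Ng [8] together with the *Bayesian exploration bonus* (BEB). Without side information, they bound the number of $\varepsilon$-suboptimal steps by order $|S||A|H^6/\varepsilon^2$, up to a logarithm. Later methods for discounted problems [1], [6] improve the dependence on the horizon, but their worst-case bounds remain quadratic in $1/\varepsilon$.

Ornik et al. [12] combined BEB with *weighted sampling*, in which a sample taken at $s$ also counts at $\bar s$ with a weight $W(s,\bar s)$. The strongest form of their main result [12, Theorem 7 and Remark 8] is the bound
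$$O\left(\Big(|S|+\frac{C(W)H^3}{\varepsilon}\Big)\frac{|A|H^3}{\varepsilon}\log\frac{|S||A|}{\delta}\right),\tag{1}$$
where $\delta$ is the failure probability and $C(W)$ is the cost of the best partition of the states into clusters. We know of no later improvement. This paper replaces (1) by
$$O\left(\frac{D(W)|A|H^3}{\varepsilon}\log\frac{H}{\varepsilon}\,\log\frac e\delta\right),\tag{2}$$
where $D(W)\le C(W)$ is the capacity of $W$. Thus the whole learning time is, up to a logarithm, at most the lower-order term of (1). We also determine the limits of (2):

- For every $W$ and fixed $\delta$, it is tight for BEB, including the factor $\log(H/\varepsilon)$.
- A polynomial-time form of BEB attains it, and no polynomial-time agent has a smaller exponent of $D(W)$, $|A|$, $H$, or $1/\varepsilon$, unless NP = RP.
- In a fixed MDP, a bound of this kind requires the bias of shared samples to be $O(\varepsilon/H^2)$, and this condition suffices.

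Sample sharing has also been analyzed for regret against the true optimal policy, which is a different criterion. Dann et al. [3] treat weights in $\{0,1\}$ and obtain, for symmetric weights, bounds in terms of the independence number. Kernel weights are handled through covering numbers in [4], [10], and weighted side observations in bandits through an effective independence number in [7]. As in [3], [4], we sum reciprocal counts along the trajectory instead of counting escapes from a known set.

Section II fixes the model, and Section III bounds the number of estimate updates through the capacity. Section IV proves (2) and states the two lower bounds. Section V turns to fixed MDPs. The longer proofs are in the Appendix.

*Notation:* Logarithms are natural unless a base is shown. For a transition function $P$, a state-action pair $x$, and $f:S\to\mathbb R$, we write $P_xf$ and $\mathrm{Var}_xf$ for the mean and variance of $f$ under $P(x,\cdot)$. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $c$ with probability at most $1/c$.

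## II. Weighted Sampling and Bayesian Optimality

Let $S$ and $A$ be finite, let the reward $R:S\times A\to[0,1]$ be known, and let $H\ge2$. For a pair $x=(s,a)$, the agent keeps counters $\alpha(x,s')\ge0$. Their sum $n(x)>0$ is the *count* of $x$, and the estimated transition law is $\tilde P(x,s')=\alpha(x,s')/n(x)$. The initial counters are arbitrary.

Some pairs may have a *given* transition law, as the border tiles in [12] do. For these, $\tilde P$ is that law and $n=\infty$. All other pairs are *estimated*, and $S_0$ is the set of states that have an estimated pair.

The side information consists of a symmetric *weight matrix* $W\in[0,1]^{S_0\times S_0}$ with unit diagonal, and permutations $\Pi_{s,\bar s}$ of $S$ that match the successors of $s$ with those of $\bar s$. Each $\Pi_{s,s}$ is the identity. In [12], $W(s,\bar s)$ is a decreasing function of a distance between $s$ and $\bar s$; we do not need this structure. Fix a threshold $m\in(0,\infty]$.

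*Algorithm 1 (Weighted sampling [12]):* Suppose that an estimated pair $(s,a)$ with $n(s,a)\le m$ is played and leads to $s'$. For every estimated pair $(\bar s,a)$, add $W(s,\bar s)$ to $\alpha((\bar s,a),\Pi_{s,\bar s}(s'))$. Other transitions cause no update.

In the *predictive environment*, each successor is drawn from the current $\tilde P$. For $W=I$ and $m=\infty$, this is equivalent to drawing the MDP from the Dirichlet prior given by the initial counters. The proof of (1) uses one escape probability both to compare estimated values and to count actual visits, so it implicitly concerns this environment. Section V shows that the distinction matters.

*Definition 2:* The *Bayesian value* $U_j^\pi(s,\alpha)$ is the expected reward of a policy $\pi$ over $j$ steps of the predictive environment, started from state $s$ and counters $\alpha$. Its maximum over all history-dependent policies is $U_j^*(s,\alpha)$.

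Time is divided into *rounds* of $H$ steps. A round may start where the previous one ended, or at any state chosen from the past history. If it starts at $(s,\alpha)$ and the agent follows $\pi$, its *gap* is $U_H^*(s,\alpha)-U_H^\pi(s,\alpha)$. The round is *bad* if its gap exceeds $\varepsilon$. We write $N_\varepsilon$ for the total number of time steps in bad rounds.

We study two planners with a parameter $\beta$, for which [8], [12] use $2H^2$. Both start from $V_0=0$ and play a maximizing action for $V_j$ when $j$ steps of the round remain. *Look-ahead BEB* uses the recursion of [12],
$$V_j(s,\alpha)=\max_a\Big[R(s,a)+\frac{\beta}{1+n(s,a)}+\sum_{s'}\tilde P((s,a),s')V_{j-1}(s',\alpha')\Big],\tag{3}$$
where $\alpha'$ denotes the updated counters.

*Truncated BEB* plans with the counts $\bar n$ and estimates $\bar P$ from the start of the round, as in [8], and caps values at $H$, as in [2]. With $b(x)=\beta/(1+\bar n(x))$, it computes
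$$V_j(s)=\min\Big\{H,\ \max_a\big[R(s,a)+b(s,a)+\bar P_{(s,a)}V_{j-1}\big]\Big\}.\tag{4}$$
This takes $O(H|S|^2|A|)$ operations per round.

*Remark 3:* Rounds make explicit that an $H$-step plan is carried out, which the escape argument of [12] also requires. Some such convention is needed even for a known model. If waiting pays $1/2$ and quitting pays $1$ once, an agent that always replans $H$ steps ahead never quits, and it loses $1/2$ over every window of length $H$.

## III. Bounding the Number of Estimate Updates

*Definition 4:* The *capacity* of $W$ is
$$D=D(W)=\Big(\min_\mu\ \mu^{\mathsf T}W\mu\Big)^{-1},\tag{5}$$
where $\mu$ ranges over the probability distributions on $S_0$.

This is the maximum diversity of Leinster and Meckes [9], and it lies in $[1,|S_0|]$. If $W-I$ is the adjacency matrix of a graph, then $D$ is the independence number of that graph, by the Motzkin–Straus theorem [11].

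The quantity in (1) is
$$C(W)=\min\sum_i\frac{1-(1-p_i)^{|S_i|}}{p_i}.\tag{6}$$
The minimum is over partitions of $S_0$ into blocks $S_1,S_2,\dots$, and $p_i$ is the smallest weight within $S_i$. A summand with $p_i=0$ is read as $|S_i|$.

*Proposition 5:* Every weight matrix satisfies $D(W)\le C(W)$. There are weight matrices on $N$ states with $D(W)=O(\log N)$ and $C(W)=\Omega(N/\log N)$.

*Proof:* Fix a partition and put $D_i=|S_i|/(1+(|S_i|-1)p_i)$. Two applications of the Cauchy–Schwarz inequality give
$$\mu^{\mathsf T}W\mu\ge\sum_i\Big[p_i\mu(S_i)^2+(1-p_i)\sum_{s\in S_i}\mu(s)^2\Big]\ge\sum_i\frac{\mu(S_i)^2}{D_i}\ge\frac1{\sum_iD_i}.$$
The inequality $(1-p)^{l-1}(1+(l-1)p)\le1$, with $l=|S_i|$ and $p=p_i$, shows that $D_i$ is at most the $i$-th summand of (6).

For the second claim, take a graph whose cliques and independent sets all have size $O(\log N)$, such as a typical random graph. Then $D=O(\log N)$. A block contributes $1$ to (6) if it is a clique, and its size otherwise. ■

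The next two lemmas hold for every agent in every environment. For weights in $\{0,1\}$, counting bounds of this type appear in [3].

*Lemma 6:* Let $a\in A$, and let $\lambda\in[0,m]$ be finite. Action $a$ is played at a pair whose current count is at most $\lambda$ no more than $(2\lambda+1)D$ times. In particular, Algorithm 1 makes at most $(2m+1)D|A|$ updates.

*Proof:* Let $s_1,\dots,s_T$ be the states of the first $T$ such plays. Each of them causes an update, so $\sum_{i<t}W(s_i,s_t)\le\lambda$ for every $t$. Apply (5) to the empirical distribution of these states. By symmetry of $W$,
$$\frac{T^2}{D}\le\sum_{i,t}W(s_i,s_t)\le T+2\lambda T.\qquad■$$

Within a round, let $x_h=(s_h,a_h)$ be the pair played at step $h$, and let $n_h$ be its count at that moment. Put
$$X=\sum_{h=1}^H\frac1{1+n_h}.$$
We write $X_i$ for this sum in round $i$, and $E_i$ for expectation given the history up to and including the first state of that round.

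*Lemma 7:* Let $\tau>0$, $\lambda=2H/\tau$, and $m\ge\lambda$. With probability at least $1-\delta$, the number of rounds with $E_iX_i>\tau$ is at most
$$\frac{8D|A|}{\tau}\big(1+\log(1+\lambda)\big)\log\frac e\delta .$$

*Proof:* Let $Z_i$ be the part of $X_i$ that comes from steps with $n_h\le\lambda$. The remaining part is at most $H/\lambda=\tau/2$.

Fix an action, and sort the counts not exceeding $\lambda$ at which it is played as $c_1\le\dots\le c_T$. Lemma 6 gives $j\le2D(1+c_j)$ for every $j$. Hence $1/(1+c_j)\le\min\{1,2D/j\}$ and $T\le2D(1+\lambda)$. Comparing the sum with an integral and adding over actions, we obtain, in every run,
$$\sum_iZ_i\le G:=2D|A|\big(1+\log(1+\lambda)\big).\tag{7}$$

Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_{i\le t}\big(E_iZ_i/(2G)-Z_i/G\big)$ is a supermartingale. By Ville's inequality and (7), $\sum_iE_iZ_i\le2G\log(e/\delta)$ with probability at least $1-\delta$. Each round with $E_iX_i>\tau$ contributes more than $\tau/2$ to this sum. ■

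## IV. Reduction in the Number of Suboptimal Steps

### A. Upper Bound

*Theorem 8:* Let $\varepsilon>0$, $\beta\ge H^2$, and $m\ge8\beta H/\varepsilon$. For any side information and any initial counters, both forms of BEB satisfy
$$N_\varepsilon\le\frac{32D|A|\beta H}{\varepsilon}\Big(1+\log\Big(1+\frac{8\beta H}{\varepsilon}\Big)\Big)\log\frac e\delta\tag{8}$$
with probability at least $1-\delta$ in the predictive environment.

For $\beta=2H^2$ and $\varepsilon\le1$, this is (2). The required threshold $16H^3/\varepsilon$ is the one in [12] up to a constant, and $m=\infty$ is also allowed.

*Proof:* We show that the gap of round $i$ is at most
$$4\beta\,E_iX_i.\tag{9}$$
Lemma 7 with $\tau=\varepsilon/(4\beta)$ then bounds the number of bad rounds, and multiplying by $H$ gives (8).

For look-ahead BEB, the bonuses are nonnegative, so $U_H^*\le V_H=U_H^\pi+\beta E_iX_i$. This proves (9).

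Now consider truncated BEB. A round adds mass at most $H$ to the counters of each pair. Any estimate $\tilde P(x,\cdot)$ that can arise during the round is therefore a mixture in which $\bar P(x,\cdot)$ has weight at least $\bar n(x)/(\bar n(x)+H)$. For $f:S\to[0,H]$, it follows that
$$|\tilde P_xf-\bar P_xf|\le\frac{H^2}{\bar n(x)+H}\le b(x).\tag{10}$$

We claim that $U_j^*(s,\alpha')\le V_j(s)$ for all $s$ and all counters $\alpha'$ obtainable by $H-j$ transitions from those at the start of the round. This is clear for $j=0$. If it holds for $j-1$, then (10) gives
$$U_j^*(s,\alpha')\le\max_a\big[R(s,a)+\tilde P_{(s,a)}V_{j-1}\big]\le\max_a\big[R(s,a)+b(s,a)+\bar P_{(s,a)}V_{j-1}\big].$$
Since also $U_j^*\le H$, the claim follows.

Let $F_h$ be $V_{H-h+1}(s_h)$ minus the Bayesian value of the rest of the plan, evaluated at the state and counters of step $h$. By the claim, $F_h\in[0,H]$ and the gap is at most $F_1$. Also $F_{H+1}=0$. Given the history through $x_h$, write $F_{h+1}=f_h(s_{h+1})$ with $f_h:S\to[0,H]$.

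Subtracting the recursion for the Bayesian value from (4) gives
$$F_h\le b(x_h)+\bar P_{x_h}V_{H-h}-\tilde P_{x_h}(V_{H-h}-f_h),$$
where $\tilde P$ is the estimate at step $h$. Both $V_{H-h}$ and $V_{H-h}-f_h$ take values in $[0,H]$. Applying (10) to either of them yields
$$F_h\le2b(x_h)+\min\{\tilde P_{x_h}f_h,\ \bar P_{x_h}f_h\}.\tag{11}$$
Using $F_h\le H$, then $n_h\le\bar n(x_h)+H$ and $\beta\ge H^2$, we get
$$F_h-\tilde P_{x_h}f_h\le\min\Big\{H,\frac{2\beta}{1+\bar n(x_h)}\Big\}\le\frac{4\beta}{2\beta/H+1+\bar n(x_h)}\le\frac{4\beta}{1+n_h}.$$
In the predictive environment, $\tilde P_{x_h}f_h$ is the conditional mean of $F_{h+1}$. Taking expectations and summing over $h$ proves (9). ■

### B. Lower Bounds

The first lower bound shows that the capacity is the correct measure for each individual weight matrix.

*Theorem 9:* Let $W$ be any weight matrix, and let $|A|\ge2$, $\beta\ge H^2$, and $0<\varepsilon\le1/8$. There is an instance with weight matrix $W$, unit initial counts, and $O(\log(H/\varepsilon))$ states outside $S_0$, such that for any $m$ both forms of BEB satisfy
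$$N_\varepsilon\ge\frac{D|A|\beta H}{1280\,\varepsilon}\log_2\frac H\varepsilon$$
with probability at least $1/2$. The predictive environment of this instance is a fixed MDP.

One could still hope to do better with a different planner. With unlimited computation this is possible, since (3) with $\beta=0$ has no bad rounds. Call a possibly randomized agent *efficient* if it chooses its $t$-th action in time polynomial in $t$, $H$, $1/\varepsilon$, and the size of the instance. Truncated BEB is efficient.

*Theorem 10:* Let $m=16H^3/\varepsilon$. Suppose that there are an efficient agent and constants $c_0,e_1,\dots,e_4\ge0$ such that, for every instance and every $\varepsilon\in(0,1]$,
$$N_\varepsilon\le c_0\,D^{e_1}|A|^{e_2}H^{e_3}\varepsilon^{-e_4}\log^{c_0}\frac{|S||A|H}{\varepsilon}$$
with probability at least $2/3$ in the predictive environment. Unless NP = RP,
$$e_1\ge1,\qquad e_2\ge1,\qquad e_3\ge3,\qquad e_4\ge1.$$

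The proof uses sample sharing as a memory. By visiting some states, the agent stores a truth assignment in the estimates at other states, and this affects its value by more than $\varepsilon$ even at counts of nearly $H^3/\varepsilon$. The hard instances have large initial counters and a number of states polynomial in the other parameters. The theorem makes no claim about the special case $W=I$.

## V. Learning in a Fixed MDP

Suppose now that successors are drawn from a fixed transition function $P$, while gaps are still measured as in Definition 2. An estimated pair $(\bar s,a)$ receives samples from the estimated pairs $(s,a)$ with $W(s,\bar s)>0$. The law of such a sample is the image of $P((s,a),\cdot)$ under $\Pi_{s,\bar s}$.

Define the *bias* $\Delta$ as the largest total variation distance between one of these laws and the true law of the receiving pair. Let $k$ be the largest size of the union of their supports at one pair. For the rover grid of [12], $k=5$. If positive weights join only states whose matched probabilities differ by at most $d$, then $\Delta\le kd/2$.

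*Theorem 11:* Let $\beta=2H^2$, $0<\varepsilon\le1$, and $\Delta\le\varepsilon/(24H^2)$, and let the estimated pairs have initial counts at most $1$. Put
$$L=1+k\log\Big(1+\frac{24H^2}{\varepsilon}\Big)+\log\frac{2|S||A|}{\delta},\qquad\Lambda=4H+3L,\qquad\lambda=\frac{24H^2\Lambda}{\varepsilon}.$$
If $m\ge\lambda$, then with probability at least $1-\delta$ truncated BEB satisfies
$$N_\varepsilon\le\frac{96D|A|H^2\Lambda}{\varepsilon}\big(1+\log(1+\lambda)\big)\log\frac{2e}{\delta}.$$

Up to logarithms, this bound is $D|A|H^2(H+k)/\varepsilon$, which agrees with (2) when $k=O(H)$. The condition on $\Delta$ is sharp up to its constant.

*Proposition 12:* Let $H\ge6$, $\beta\ge H^2$, $0<\varepsilon\le1/2$, and $256\varepsilon/H^2<\Delta\le1/H$. There is a fixed MDP with six states, two actions, unit initial counts, and bias $\Delta$ with the following property. For any $m$ and either form of BEB, with probability at least $1/2$ every round is bad.

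In this example, borrowed samples suggest a path to a state that cannot actually be reached. The bonus at that state never decreases, and the agent keeps giving up reward to pursue it. Consequently, neither (1) nor (2) holds for arbitrary fixed MDPs, even when the side information is correct.

## VI. Conclusions

At a fixed confidence level, the worst-case learning time of BEB with weighted sampling is of order $D(W)|A|H^3\log(H/\varepsilon)/\varepsilon$ for every weight matrix. Its exponents are optimal among efficient agents unless NP = RP.

The results also bear on the choice of weights, which [12] leaves open. Capacity cannot increase when weights increase, whereas the bias depends only on which weights are positive. Under the bias condition of Theorem 11, capacity is therefore minimized by giving weight one to all pairs of states within total variation distance $\varepsilon/(24H^2)$, and weight zero to the rest. We have not determined whether the dependence on $k$ in Theorem 11 is necessary, or whether Theorem 10 holds with small initial counters.

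## Appendix

*Proof of Theorem 9:* Let $\mu$ attain the minimum in (5). The first-order conditions show that $W\mu$ is constant on the support of $\mu$ (cf. [9]). The constant is $\mu^{\mathsf T}W\mu=1/D$.

Add an absorbing state $z$ with given transitions and no reward. All pairs in $S_0\times A$ are estimated, pay nothing, and start with unit mass on $z$. All permutations are the identity, so the estimates never change.

Let $J=1+\lfloor\log_2(H/(16\varepsilon))\rfloor$. For each $q\in\{2^{1-J},\dots,1/2,1\}$, add a state $g_q$ with given transitions. One action at $g_q$ pays $2\varepsilon$ and leads to $z$. The others *explore*: they pay nothing, lead to $s\in S_0$ with probability $q\mu(s)$, and lead to $z$ otherwise. A round in which the agent explores has gap $2\varepsilon$.

Start $K=\lfloor\beta D|A|/(64\varepsilon)\rfloor$ rounds at each $g_q$, in increasing order of $q$. The hypotheses imply
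$$q\ge\frac{16\varepsilon}H,\qquad K\ge\frac{\beta D|A|}{128\varepsilon},\qquad J\ge\frac15\log_2\frac H\varepsilon .$$

Each visit to $S_0$ increases $\sum_{s,a}\mu(s)n(s,a)$ by at most $1/D$. After $T$ visits, therefore, $\sum_s\mu(s)\min_an(s,a)\le1+T/(D|A|)$. We have $\min\{H,\beta/(1+n)\}\ge\beta/(\beta/H+1+n)$, and the right side is convex in $n$. By Jensen's inequality and $\beta/H\ge2$, either planner values exploration at no less than
$$\frac{q\beta}{2\beta/H+T/(D|A|)}.$$

Before any round at $g_q$, we have $E\,T\le2Kq$. Thus $T\le8Kq$ with probability at least $3/4$. In that event, both terms of the denominator are at most $q\beta/(8\varepsilon)$. Exploration is then valued at $4\varepsilon$ or more, so the agent explores.

The expected number of these $JK$ rounds that are not bad is at most $JK/4$. By Markov's inequality, $N_\varepsilon\ge HJK/2$ with probability at least $1/2$. ■

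*Proof of Theorem 10:* We reduce from 3-SAT. Testing an assignment on a random clause is a device familiar from partially observed control [13]. Let $\Phi$ have $\nu$ variables and $\kappa$ clauses. Take integers $D\ge1$, $|A|\ge3$, $1/\varepsilon\ge1$, and $H\ge1000\kappa^2\nu$, and set
$$\theta=\frac1{4\kappa(\nu+3)},\quad r=\Big\lfloor\frac H4\Big\rfloor,\quad B=\Big\lfloor\frac H{8\nu}\Big\rfloor,\quad M=\frac{r^2B}{8\kappa\varepsilon},\quad K=\Big\lfloor\frac{\theta M}{3H}\Big\rfloor .$$
Direct substitution gives
$$\frac{rB}{M}\le\theta,\qquad 2M\le m,\qquad K\ge\frac{H^2}{10^6\kappa^2\nu^2\varepsilon}.$$

The instance is a chain of $KD|A|$ gadgets, each traversed in one round, followed by an absorbing state. Each gadget has a *type* $(c,a)\in\{1,\dots,D\}\times A$, and each type occurs $K$ times. Gadget $i$ has four phases:

1. For each variable, the agent selects one of its two literals and passes through $B$ *writing states* for that literal. Let $\sigma$ be the selected assignment.
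2. A clause is drawn uniformly, and the agent selects a literal $\ell$ in it.
3. The agent passes through $r$ *reading states*.
4. If the agent has *won*, as defined below, it receives reward $1$ for $r$ steps.

There are no other rewards. The phases take $\nu(B+1)+2+2r\le H$ steps, and idle steps fill the round. All pairs at writing and reading states are estimated, and all other pairs are given.

A transition from a writing or reading state carries a *label*, which is either $0$ or a pair consisting of a gadget index and a literal. The agent wins in gadget $i$ if the label $(i,\ell)$ occurs in phase 3. A state records the gadget, the step, the current literal or clause, whether the agent has won, and the last label. Distinct labels thus lead to distinct successors, and we choose the permutations to match equal labels. The instance has size polynomial in $\kappa,\nu,D,|A|,H$, and $1/\varepsilon$.

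Two states of $S_0$ have weight $1$ if their gadgets have the same $c$, and weight $0$ otherwise. The capacity is therefore $D$. Every estimated pair starts with mass $M$ on a single label. In gadget $i$ of type $(c,a)$, this label is $(i,\ell)$ for action $a$ at the writing states of literal $\ell$. For all other pairs it is $0$.

At any time, the counters of a pair are its initial counters plus a vector of samples shared by all pairs with the same $c$ and the same action. Call a round of type $(c,a)$ *fresh* if the shared vector of $(c,a)$ has mass at most $2KH$ when the round starts. The whole chain produces at most $KD|A|H$ samples, so at least half of the shared vectors never exceed this mass. Hence at least $KD|A|/2$ rounds are fresh.

Throughout a fresh round, that shared mass is at most $3KH\le\theta M$, so the threshold $m$ blocks no update for action $a$. At the start of round $i$, the labels $(i,\ell)$ have no shared mass. They can never occur under an action other than $a$.

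Put $\Gamma=r^2B/M=8\kappa\varepsilon$, and let $\mathrm{sat}(\sigma)$ be the fraction of clauses that $\sigma$ satisfies.

*Claim 1:* In a fresh round, every policy has Bayesian value at most $\Gamma(E\,\mathrm{sat}(\sigma)+\nu\theta)$.

*Claim 2:* If $\Phi$ is satisfiable, then $U_H^*\ge\Gamma(1-3\theta)$ in every fresh round.

*Proof of Claim 1:* Let $Q$ count the writing steps that use action $a$ and produce a label other than that pair's initial label. Then $E\,Q\le\theta\nu B$. After phase 1, the shared mass of $(i,\ell)$ is zero if $\ell$ is false under $\sigma$, and at most $B+Q$ otherwise. For the literal selected in phase 2, this mass does not change until the agent wins. A union bound over the reading steps shows that, given phase 1, the probability of winning is at most $\mathrm{sat}(\sigma)\,r(B+Q)/M$. Take expectations and multiply by the reward $r$.

*Proof of Claim 2:* Select a satisfying assignment, use action $a$ at all writing and reading states, and select a fixed true literal $\ell$ for each clause. Let $Y\le B$ be the number of labels $(i,\ell)$ produced at the writing states of $\ell$. Then $E\,Y\ge(1-\theta)B$. Each reading step produces this label with conditional probability at least $(1-\theta)Y/M$. With $t=(1-\theta)rY/M\le\theta$, the agent therefore wins with probability at least $1-e^{-t}\ge(1-\theta)t$. Its value is at least $(1-\theta)^3\Gamma\ge(1-3\theta)\Gamma$.

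Suppose now that $\Phi$ is satisfiable. Consider a fresh round in which $\sigma$ satisfies $\Phi$ with conditional probability at most $1/2$. Then $E\,\mathrm{sat}(\sigma)\le1-1/(2\kappa)$, and by the two claims the gap is at least
$$\Gamma\Big(\frac1{2\kappa}-(\nu+3)\theta\Big)=2\varepsilon.$$
So a fresh round that is not bad produces a satisfying assignment with probability greater than $1/2$. On the other hand, if all fresh rounds are bad, then
$$N_\varepsilon\ge\frac{D|A|H^3}{2\cdot10^6\,\kappa^2\nu^2\varepsilon}.\tag{12}$$

Assume that one of the four exponents is smaller than claimed. Set the corresponding parameter to $1000(\kappa\nu)^\rho$ for a sufficiently large constant integer $\rho$, and give the other three their smallest permitted values. For all large formulas, the assumed upper bound is then less than the right side of (12).

With probability at least $2/3$, some fresh round is therefore not bad. Both properties are determined at the start of a round, so we may condition on the first such round. It follows that the agent selects a satisfying assignment with probability at least $1/3$. The run can be simulated in polynomial time with negligible sampling error, and each selected assignment can be checked. This places 3-SAT in RP. ■

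*Proof of Theorem 11:* Put $\gamma=\varepsilon/(24H^2)$, so that $\Delta\le\gamma$. We first show that, with probability at least $1-\delta/2$,
$$\tilde P_xf-P_xf\le\tfrac13\mathrm{Var}_xf+4\gamma+\frac{3L}{n(x)}\tag{13}$$
at all times, for all pairs $x$, and for all $f:S\to[0,1]$. For given pairs this is trivial.

Fix an estimated pair $x$ and a function $f$, and let $g=f-P_xf$. A sample $y$ credited to $x$ has a weight $w\in[0,1]$ that is determined before $y$ is drawn. If $w>0$, the conditional law of $y$ is within $\Delta$ of $P(x,\cdot)$. Thus $E\,g(y)\le\Delta$ and $E\,g(y)^2\le\mathrm{Var}_xf+\Delta$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$E\,e^{wg(y)/3}\le\exp\Big(\frac w3\Big(\tfrac13\mathrm{Var}_xf+2\Delta\Big)\Big).$$
By Ville's inequality, except with probability $e^{1-L}$, the samples credited so far always satisfy
$$\sum wg(y)\le\Big(\tfrac13\mathrm{Var}_xf+2\Delta\Big)\sum w+3(L-1).$$

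This event involves the values of $f$ at no more than $k$ states. A union bound over all pairs, and over all choices of those values among the multiples of $\gamma$, costs $|S||A|(1+1/\gamma)^ke^{1-L}=\delta/2$. The initial counters add at most $1$ to $n(x)(\tilde P_xf-P_xf)$. Finally, rounding an arbitrary $f$ down to multiples of $\gamma$ changes each of $\tilde P_xf-P_xf$ and $\mathrm{Var}_xf$ by at most $\gamma$. This proves (13).

Now consider a round whose starting estimate $\bar P$ satisfies (13). Inequality (11) holds along every trajectory. Divide $F_h$ and $f_h$ by $H$, keeping their names, so that they take values in $[0,1]$. From (11), (13), and $\Lambda\ge H+1$,
$$F_h-P_{x_h}f_h-\tfrac13\mathrm{Var}_{x_h}f_h\le4\gamma+\min\Big\{1,\frac{\Lambda}{\bar n(x_h)}\Big\}\le z_h:=4\gamma+\frac{2\Lambda}{1+n_h}.$$

We remove the variance term with a convex potential, which plays the role of the Hellinger change of measure in [5]. The function $\varphi(t)=t+t^2$ is increasing and $3$-Lipschitz on $[0,1]$. Hence
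$$\varphi(F_h)\le\varphi(P_{x_h}f_h)+\mathrm{Var}_{x_h}f_h+3z_h=P_{x_h}(\varphi\circ f_h)+3z_h .$$
Take expectations under $P$ and sum over $h$. The gap of the round is at most
$$HF_1\le H\varphi(F_1)\le\frac\varepsilon2+6H\Lambda\,E_iX_i.$$
Lemma 7, with $\tau=\varepsilon/(12H\Lambda)$ and failure probability $\delta/2$, completes the proof. ■

*Proof of Proposition 12:* The states are $g,z,v,u,u',y$, and every round starts at $g$. Action $a_0$ is given and leads to $z$ from every state. The only nonzero reward is $R(g,a_0)=2\varepsilon$. Action $a_1$ is given at $g$, where it leads to $v$, and at $z$, where it leads to $z$. At $v$, $u$, and $u'$ it has two outcomes, which the permutations match:

| State | Normal successor | Slip successor | True slip probability |
|---|---|---|---|
| $v$ | $u$ | $u'$ | $\Delta$ |
| $u$, $u'$ | $v$ | $y$ | $0$ |

These three states have mutual weights $1$ and start with unit mass on the normal outcome. They therefore share one count $n$ and one estimated slip probability $\hat p$.

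The pair $(y,a_1)$ is estimated, has count $1$, and has a uniform true law. State $y$ has weight $0$ to the other three. These weights arise from the distance in [12] when the weighting function is the indicator of $[0,\Delta]$. Since $y$ is never reached, its bonus remains $\beta/2\ge H$.

At $v$, $u$, and $u'$, both planners prefer $a_1$, because it has a positive bonus while $a_0$ has value zero. At all times, therefore, at least half of the $n-1$ recorded samples come from $v$. Let $T_j$ be the number of slips in the first $j$ plays at $v$. The process $\exp(j\Delta/2-T_j)$ is a supermartingale. With probability at least $1-1/e$, we thus have $T_j\ge j\Delta/2-1$ for all $j$. On this event, $\hat p\ge\Delta/4-2/n$ at all times.

Consider the value that either planner assigns to $a_1$ at $g$. If $n\le16/\Delta$, the bonus at $v$ alone makes it at least $H^2\Delta/17>2\varepsilon$.

If $n>16/\Delta$, then $\hat p\ge\Delta/8$ and $n\ge H$. Every slip estimate used in planning is then at least $\Delta/16$. Always playing $a_1$ gives $\lfloor(H-2)/2\rfloor\ge H/4$ predicted chances to slip into $y$ by step $H$. The predicted probability of doing so is at least $1-e^{-H\Delta/64}\ge H\Delta/128$. The value of $a_1$ is therefore at least $H^2\Delta/128>2\varepsilon$.

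In both cases the agent plays $a_1$ at $g$, and the round has gap $2\varepsilon$. ■

*Remark 13:* The prescribed starting states in Theorem 9 and Proposition 12 can be avoided at the cost of more states. Record the step in the state, and for Theorem 9 also the round. Let the last step lead to a copy of the next starting state, and give all copies the weights of their originals. The capacity is unchanged, and both proofs then apply to a single uninterrupted trajectory.
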